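# A Short Proof That Two Cost-Dependent Policies Suffice in Safety-Constrained Conditional-Cost Stochastic Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic shortest path problem with dead-ends, an operator may ask for the lowest expected cost conditioned on success, among the policies that succeed with at least a given probability. Roche, Watanabe, and Chanel (2026) proved that, with integer costs and a finite budget, a mixture of at most two deterministic cost-dependent policies is optimal. We give an elementary, self-contained proof. We offer a prize for success and raise it until the best policy that meets the threshold ties with the best one that misses it. If declining the mission counts as one way to miss the threshold, this single tie settles both the ratio objective and the constraint. The proof uses only backward induction and the intermediate value theorem, and it allows arbitrary positive real costs. It also yields an exact algorithm with one loop, and a separate limit argument removes the budget.

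## 1 Introduction

Goal-oriented Markov Decision Processes (MDPs) model an agent that pays for each action on its way to a goal. When some states are dead-ends, a policy is judged both by how often it succeeds and by how much it spends. The Safety-constrained Conditional-Cost Stochastic Shortest Path problem (SCC-SSP) of Roche, Watanabe, and Chanel (2026) bounds the success probability from below and minimizes the mean cost of the successful runs.

Their main theorem (Corollary 1 in their paper) says that optimal behavior needs little memory and little randomness. The agent tosses one coin to choose between two deterministic policies, and each of these looks only at the current state and the cost paid so far.

The original proof has four stages. It averages over histories to obtain a randomized cost-dependent policy, and decomposes that policy into deterministic ones. It then removes the ratio by Dinkelbach's transform, and finally extracts two policies by linear programming duality.

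A more direct argument is available. Pay a prize $\Lambda$ for success, and score each policy by its expected cost on successful runs minus its expected prize. At some prize, the best safe and the best unsafe deterministic candidates have the same score. That score gives a one-line lower bound on the conditional cost of every feasible policy, and the tied candidates attain the bound. This paper contains three results:

- A proof of the two-policy theorem, against all randomized history-dependent policies and for every feasible threshold. **The whole proof consists of Proposition 2 and Theorem 1** (Section 4), and it invokes no result from the MDP or optimization literature.
- An exact algorithm that searches over one parameter instead of two nested ones (Section 4).
- An extension of the theorem to problems without a budget (Section 5).

## 2 Background and Related Work

### Definitions

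Let $\langle S,A,T,c,\mathcal G\rangle$ be a goal-oriented MDP with finite state and action sets and initial state $s_0$. Goal states are absorbing and cost nothing. Every transition from a non-goal state has cost $c(s,a,s')\ge c_{\min}>0$. The set $\mathcal D$ of dead-ends consists of the states from which $\mathcal G$ is unreachable. The accumulated and total costs are

$$r_t=\sum_{k<t}c(s_k,a_k,s_{k+1}),\qquad C=\lim_{t\to\infty}r_t .$$

A *policy* may use the whole history and private randomness to choose $a_t$. Given the history and $a_t$, the next state has law $T(s_t,a_t,\cdot)$. A *mixture* draws one policy from a finite list before execution and follows it throughout. A policy is *stationary* if its action distribution depends only on the current state.

### Related Work

**Lagrangian Approaches.** Combining two policies that are optimal for the same multiplier, one on each side of a constraint, is an idea of Beutler and Ross (1985). It is the closest ancestor of our proof. Handler and Zang (1980) use such a pair for constrained shortest paths. Ono et al. (2016) study initial randomization through Carathéodory's theorem and strong duality. These works have linear objectives. Roche, Watanabe, and Chanel (2026) treat the ratio by placing a Lagrangian layer inside the method of Dinkelbach (1967). The score we use, and its minimization by backward induction, form the innermost step of their algorithm.

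**Geometric Approaches.** The shortest earlier route we know adapts a classical argument (Derman 1970), recently used by Luo and Pappas (2026) for nonlinear functions of average costs. Dynamic programming and hyperplane separation place every performance vector in the convex hull of the deterministic ones. The optimum lies on the boundary of this polytope, and Carathéodory's theorem is applied to a face. Main and Randour (2025) prove mixing theorems for much more general payoffs, with history-dependent components.

**Conditional and Partial Costs.** Baier et al. (2017) and Piribauer and Baier (2019) study optimal conditional expectations without a probability threshold, using deterministic cost-dependent policies. Schmid et al. (2026) minimize the unnormalized cost of safe trajectories under a chance constraint, and let the controller discard trajectories. Our option of declining the mission is a related device. It can also be read as the normalization of a denominator due to Charnes and Cooper (1962).

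Our contribution is the proof that one tie between two finite lists, one of them padded with this option, certifies optimality for the constrained ratio.

## 3 The Safety-constrained Conditional-Cost SSP Problem

### Problem Statement

Fix a finite budget $B\ge0$ and a threshold $P_{th}\in(0,1]$. A run *succeeds* if it reaches $\mathcal G$ with $C\le B$. Put

$$P^\pi=\mathbb P^\pi(\mathrm{succ}),\qquad V^\pi=\mathbb E^\pi[C\,\mathbf 1_{\mathrm{succ}}].$$

Both quantities are linear in the weights of a mixture. SCC-SSP is the problem

$$\min_\pi\ \frac{V^\pi}{P^\pi}\qquad\text{subject to}\qquad P^\pi\ge P_{th}. \tag{1}$$

This is the problem solved by Roche, Watanabe, and Chanel under their Assumption 1 and Definition 2, where exceeding the budget counts as failure. We drop their requirement that costs be integers. If every run reaches $\mathcal G\cup\mathcal D$ within the budget, success simply means reaching the goal.

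### Structure of the Optimal Policy

**Definition 1 (Deterministic cost-dependent policy).** *Such a policy is a map $\pi:S\times\mathbb R_+\to A$, executed by taking $a_t=\pi(s_t,r_t)$.*

Only finitely many pairs $(s,r)$ with $r\le B$ can occur, since $r$ is then a sum of at most $B/c_{\min}$ positive transition costs. Choices at other pairs do not affect the successful runs. After identifying maps that agree on these finitely many pairs, we obtain a **finite** set $\Pi_{\det}$.

The original paper also shows that stationary policies are insufficient. The following example gives a short proof, and shows that the coin toss is needed too. It is not used later.

**Proposition 1 (Necessity).** *There is a feasible instance with integer costs in which no stationary policy, no mixture of stationary policies, and no deterministic policy is optimal.*

*Proof.* From $s_0$ the agent moves at cost 1 to $u_1$ or $u_2$, each with probability $1/2$. From $u_i$ it moves to $s$ at cost $i$. At $s$ it pays 1 and either *goes* to the goal or *quits* to a dead-end. The two successful routes cost 3 and 4. Take $B=4$ and $P_{th}=3/4$.

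Under a stationary policy, or a mixture of them, the choice at $s$ is independent of the route. If such a policy is feasible, its conditional cost is therefore $7/2$. A feasible deterministic policy must go on both routes, and also has conditional cost $7/2$. The equal mixture of "always go" and "go only if $r=2$" has $P=3/4$ and $V=5/2$, hence conditional cost $10/3<7/2$. □

## 4 Policy Optimization

### Backward Induction

The first step is the standard verification argument of dynamic programming, which we give in full.

**Proposition 2 (Linear objectives).** *For every $f:[0,B]\to\mathbb R$, some member of $\Pi_{\det}$ minimizes $\mathbb E^\pi[f(C)\mathbf 1_{\mathrm{succ}}]$ over all policies.*

*Proof.* Define

$$W(s,r)=\begin{cases}0&\text{if } r>B,\\ f(r)&\text{if } r\le B,\ s\in\mathcal G,\\ \displaystyle\min_{a}\sum_{s'}T(s,a,s')\,W\big(s',r+c(s,a,s')\big)&\text{otherwise.}\end{cases} \tag{2}$$

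The recursion ends because each call raises $r$ by at least $c_{\min}$. Let $\sigma\in\Pi_{\det}$ choose a minimizing action in the third case.

In the first two cases, a further step leaves $W(s_t,r_t)$ unchanged. By the third case, $\mathbb E^\pi[W(s_t,r_t)]$ is therefore nondecreasing in $t$ for every policy $\pi$, and constant for $\sigma$. Once $t>B/c_{\min}$, the run is at a goal or over budget, so $W(s_t,r_t)=f(C)\mathbf 1_{\mathrm{succ}}$. Hence $\mathbb E^\pi[f(C)\mathbf 1_{\mathrm{succ}}]\ge W(s_0,0)$, with equality for $\sigma$. □

### A Tie Between Two Policies

**Theorem 1 (Two policies suffice).** *If problem (1) is feasible, it has an optimal policy that is a mixture of at most two deterministic cost-dependent policies.*

*Proof.* The *candidates* are the members of $\Pi_{\det}$ and one formal symbol $\bot$ ("decline the mission") with $P^\bot=V^\bot=0$. Call a candidate *safe* if $P\ge P_{th}$ and *unsafe* otherwise. Then $\bot$ is unsafe, and Proposition 2 with $f=-1$ provides a safe candidate. For a real number $\Lambda$, the *score* of a candidate or policy is $V-\Lambda P$.

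*The tie.* The lowest safe score minus the lowest unsafe score is continuous in $\Lambda$, as there are finitely many candidates. It is nonnegative at $\Lambda=0$, because $V\ge0$ and $\bot$ scores 0. It is negative for large $\Lambda$, because every safe candidate has a larger $P$ than every unsafe one. So at some $\Lambda$, an unsafe $\pi_L$ and a safe $\pi_R$ share the lowest score $m$ of all candidates. Since $\bot$ scores 0, we have $m\le0$.

*The bound.* By Proposition 2 with $f(r)=r-\Lambda$, every policy scores at least $m$. As $m\le 0$, every feasible policy $\pi$ satisfies

$$\frac{V^\pi}{P^\pi}\ \ge\ \Lambda+\frac{m}{P^\pi}\ \ge\ \Lambda+\frac{m}{P_{th}}. \tag{3}$$

*Equality.* If $m=0$, then $\pi_R$ alone attains the bound. If $m<0$, then $\pi_L\ne\bot$, so $\pi_L\in\Pi_{\det}$. Since $P^{\pi_L}<P_{th}\le P^{\pi_R}$, some mixture of $\pi_L$ and $\pi_R$ has success probability exactly $P_{th}$. Its score is $m$, so it attains the bound. □

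This completes the proof of the main theorem. The optimal value is $\Lambda+m/P_{th}$, and when $m<0$ the weight of $\pi_L$ is

$$\alpha=\frac{P^{\pi_R}-P_{th}}{P^{\pi_R}-P^{\pi_L}}\in[0,1). \tag{4}$$

The threshold may equal the maximum success probability, since strict feasibility was never used.

**Discussion.** Both earlier routes first describe the set of achievable pairs $(P,V)$ and then optimize over it. The proof above never describes that set. It also needs no separate argument that a minimum exists. Table 1 compares the ingredients.

| Task | Original proof | Geometric route | This proof |
|---|---|---|---|
| Cover arbitrary policies | Averaging over histories, then decomposition into deterministic policies | Backward induction, then hyperplane separation | Backward induction |
| Minimize the ratio | Dinkelbach's function and its root | Minimum on a compact set, shown to be on the boundary | Inequality (3) |
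| Find two policies | Strong duality and a bracketing pair | Faces of a polytope and Carathéodory's theorem | Intermediate value theorem |

Table 1: Ingredients of the three proofs.

**A stricter reading of the budget.** One might admit only the policies that reach $\mathcal G\cup\mathcal D$ within budget almost surely. Call $(s,r)$ *viable* if $r\le B$ and either $s\in\mathcal G\cup\mathcal D$ or some action leads only to viable pairs. The admitted policies are exactly those that almost surely use such actions until they reach $\mathcal G\cup\mathcal D$. At viable pairs with $s\notin\mathcal G\cup\mathcal D$, restrict $\Pi_{\det}$ and the minimum in (2) to these actions. Both proofs then apply unchanged.

### Complete Algorithm

Any tie for the lowest score solves (1), and one can be found by the chord iteration of Handler and Zang (1980). To evaluate $P$ and $V$ for a member of $\Pi_{\det}$, use (2) with its action in place of the minimum, taking $f=1$ and $f(r)=r$ respectively.

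**Algorithm 1: Search for a tie**

1. Set $\pi_L=\bot$. Obtain $\pi_R$ from Proposition 2 with $f=-1$. If it is unsafe, report infeasibility.
2. Set $\Lambda=(V^{\pi_R}-V^{\pi_L})/(P^{\pi_R}-P^{\pi_L})$. Let $m$ be the common score of $\pi_L$ and $\pi_R$.
3. Obtain $\pi$ from Proposition 2 with $f(r)=r-\Lambda$. If its score is positive, replace it by $\bot$.
4. If $\pi$ scores less than $m$, substitute it for $\pi_R$ if it is safe and for $\pi_L$ otherwise, and go to step 2.
5. Return $\pi_R$ if $m=0$, and the mixture (4) otherwise.

**Proposition 3 (Exactness).** *In exact arithmetic, Algorithm 1 terminates, and it returns an optimal policy whenever (1) is feasible.*

*Proof.* Step 3 finds a candidate of lowest score. At step 5 we therefore have a tie for the lowest score, and the proof of Theorem 1 applies.

For termination, consider $H=\alpha V^{\pi_L}+(1-\alpha)V^{\pi_R}$, the height at $P_{th}$ of the chord joining the two current points $(P,V)$. Step 4 replaces one endpoint by a point strictly below the line through them. This lowers $H$, unless $\pi_L$ is replaced and $P^{\pi_R}=P_{th}$. In that case $H$ is unchanged and the slope $\Lambda$ strictly increases. Thus none of the finitely many pairs is repeated. □

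The algorithm needs no tolerance and no upper bound on a multiplier.

## 5 Removing the Budget

Write $P_b$ and $V_b$ for the quantities defined with budget $b$. As $b\to\infty$, they increase to $P_\infty$ and $V_\infty$, the quantities for which success means reaching $\mathcal G$ at any cost. The next proof uses compactness of the space of deterministic cost-dependent policies, as Piribauer and Baier (2019) do for unconstrained objectives.

**Theorem 2 (No budget).** *If some policy has $P_\infty\ge P_{th}$, then a mixture of at most two deterministic cost-dependent policies minimizes $V_\infty/P_\infty$ among all such policies.*

*Proof.* Let $\lambda$ be the infimum. In a finite MDP, some deterministic stationary policy maximizes the probability of reaching $\mathcal G$ (Puterman 1994, Chapter 7). In the finite Markov chain it induces, the probability of first reaching $\mathcal G$ after time $t$ decays geometrically. This policy is feasible and has finite $V_\infty$, so $\lambda<\infty$.

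For each $n\ge2$, take a feasible policy with ratio below $\lambda+1/n$. For a large enough budget $b_n\ge n$, it has $P_{b_n}\ge(1-1/n)P_{th}$ and $V_{b_n}/P_{b_n}<\lambda+1/n$. Theorem 1 then gives a mixture $\rho_n$ of two deterministic cost-dependent policies, possibly equal, with

$$p_n:=P_{b_n}^{\rho_n}\ge(1-1/n)P_{th},\qquad V_{b_n}^{\rho_n}\le(\lambda+1/n)\,p_n .$$

Only countably many pairs $(s,r)$ can occur, and $A$ is finite. By a diagonal argument, pass to a subsequence along which both policies are eventually constant at each such pair, the mixing weights converge, and $p_n\to p\ge P_{th}$. Let $\rho$ be the limiting mixture.

Fix $b>0$. Whenever $b_n\ge b$,

$$V_b^{\rho_n}\le V_{b_n}^{\rho_n},\qquad p_n-P_b^{\rho_n}\le V_{b_n}^{\rho_n}/b,$$

the second by Markov's inequality. The quantities $P_b$ and $V_b$ depend only on finitely many action choices and, continuously, on the mixing weight. Letting $n\to\infty$ therefore gives $V_b^\rho\le\lambda p$ and $P_b^\rho\ge p-\lambda p/b$. Letting $b\to\infty$ gives $V_\infty^\rho\le\lambda p$ and $P_\infty^\rho\ge p\ge P_{th}$. So $\rho$ is feasible and has ratio at most $\lambda$. □

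## 6 Conclusion and Future Work

The two-policy theorem for SCC-SSP follows from backward induction and one tie between a safe and an unsafe candidate. The tie gives the existence of an optimum, its form, and its value together. Integer costs are unnecessary for the theorem, and so is the budget.

Both assumptions still matter for computation. With real costs, the number of reachable pairs $(s,r)$ can be much larger than $|S|(B+1)$, and Theorem 2 asserts existence only. We have not proved a polynomial bound on the number of iterations of Algorithm 1 or tested it experimentally. Such a bound, and an exact algorithm for the problem without a budget, are left for future work.
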